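# Small-Noise Safety: Collision Exponents from the Deadlocks of Discrete-Time Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time control barrier function (DTCBF) filter lets the safety margin shrink by a factor $\alpha$ per step. After about $\log(1/\varepsilon)$ steps the margin may have reached the noise level $\varepsilon$, and the Freedman-based guarantee becomes uninformative. We determine the risk beyond that point. We assume bounded i.i.d. noise with a nondegenerate density, and a filter whose only two-sided orbits on the boundary are finitely many regular fixed points, called deadlocks. On logarithmic horizons, the worst exit probability over starts with a small fixed margin is then $\varepsilon^{\beta+o(1)}$, where $\beta$ is an explicit function of the eigenvalues at the deadlocks. For a reduced-order biped passing a disk, with deadbeat velocity tracking, positive double-support time and short steps, we prove this law over an infinite horizon. The worst-case risk tends to one below an explicit critical $\alpha$ and to zero above it. We also exhibit two standard filters with identical Freedman bounds whose collision probabilities tend to opposite limits.

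## I. Introduction

Safety filters built from control barrier functions keep an undisturbed system inside a prescribed set [2]. Under bounded disturbances, input-to-state safety retains a guarantee for a larger set [3]. Martingale methods keep the original set and bound the probability of leaving it in finite time, using Ville's inequality [4], [5] or Freedman's inequality [1], [6]. Other methods tighten the filter to meet a chosen risk level [7].

Cosner, Culbertson and Ames [1] apply their Freedman-based bound to a biped that walks past a circular obstacle. Their filter enforces a halfspace approximation of a signed-distance constraint. The bound tends to one as the horizon grows, even though the robot should eventually leave the obstacle behind. This suggests a question: *what is the probability that the robot ever collides, and does it vanish with the noise?*

The answer depends on the undesired equilibria that filters create on the boundary of the safe set, which have been studied in deterministic settings [8], [9]. A robot aimed at the obstacle approaches such a deadlock while its margin decays like $\alpha^k$. Noise can push it into the obstacle, but noise also starts the sideways motion that frees it. The risk is decided by which happens first.

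Polynomially rare long stays near unstable equilibria of diffusions were studied by Mikami [10]. Bakhtin and Chen [11] proved his conjectured exponent for a class of repelling equilibria. The part of our exponent that comes from "hidden" modes has their form, and our volume estimate follows the idea of Bowen and Ruelle [12]. The new steps are to reduce a collision to a stay near a deadlock, and to show that modes which slacken the barrier constraint enter the exponent with a different threshold.

We make three contributions:

1. We prove upper and lower bounds with the same exponent for nonlinear filters with regular deadlocks (Theorem 2).
2. We obtain an infinite-horizon law and a sharp threshold in $\alpha$ for the biped of [1], under the restrictions listed in the abstract (Theorem 3).
3. We show that the halfspace approximation can change the limiting collision probability from one to zero (Corollary 2).

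## II. Background

Consider the closed-loop system

$$x_{k+1}=F(x_k)+\varepsilon d_k,\qquad x_k\in\mathbb R^n. \tag{1}$$

The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or the horizon and may change between lines. We write $t_+=\max\{t,0\}$.

### A. Safety and Discrete-Time Control Barrier Functions

Let $\mathcal C=\{h\ge0\}$ and $\partial\mathcal C=\{h=0\}$, where $h$ is $L_h$-Lipschitz on $\mathbb R^n$ and $C^2$ near $\partial\mathcal C$. The map $F$ is locally Lipschitz on $\mathcal C$. For a fixed $\alpha\in(0,1)$, the DTCBF condition says that the *slack* is nonnegative:

$$s(x):=h(F(x))-\alpha h(x)\ge0,\qquad x\in\mathcal C. \tag{2}$$

**Definition 1 (Exit Probability).** Let $\tau=\inf\{k:x_k\notin\mathcal C\}$. Set $P_u(K,x_0)=\mathbb P\{\tau\le K\}$ and $P_u(\infty,x_0)=\mathbb P\{\tau<\infty\}$.

The relevant time scale is

$$N=\lceil\log_{1/\alpha}(1/\varepsilon)\rceil,\qquad\text{so that}\quad \alpha\varepsilon<\alpha^N\le\varepsilon .$$

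### B. Existing Martingale-Based Guarantees

**Theorem 1 ([1, Thm. 3]).** Suppose that at every step the conditional mean of $h(x_{k+1})$ is at least $\alpha h(x_k)$ and at most $h(x_{k+1})+\delta$, and that its conditional variance is at most $\sigma^2$. Then

$$P_u(K,x_0)\le H\Big(\frac{\alpha^Kh(x_0)}{\delta},\frac{K\sigma^2}{\delta^2}\Big),\qquad H(l,V)=\Big(\frac{V}{l+V}\Big)^{l+V}e^{l}.$$

If $h$ is convex and the $d_k$ are independent, centered and bounded by one, this applies with $\delta=2L_h\varepsilon$ and $\sigma=L_h\varepsilon$. Since $H(l,V)\ge e^{-l^2/(2V)}$, the bound exceeds $1-C/K$ for $K\ge N$. On the other hand,

$$h(x_{k+1})\ge\alpha h(x_k)-L_h\varepsilon\qquad(k<\tau), \tag{3}$$

so no exit occurs before time $N-C$ when $h(x_0)>0$. For small noise, the bound is therefore close to one on every horizon on which an exit is possible.

## III. Safety Guarantees using Deadlock Spectra

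**Assumption 1 (Noise).** The $d_k$ are i.i.d. with $|d_k|\le1$. Their density is bounded above, and is bounded away from zero on a ball about the origin.

**Assumption 2 (Operating Region).** There are a closed set $X\subset\mathcal C$ and $\varepsilon_0>0$ such that $U=X\cap\{h\le1\}$ is compact, and $F(x)+e\in X$ whenever $x\in X$, $|e|\le\varepsilon_0$ and $F(x)+e\in\mathcal C$.

**Definition 2 (Regular Deadlock).** A *deadlock* is a fixed point $x_*\in X\cap\partial\mathcal C$ of $F$. It is *regular* if the following two conditions hold.

- We have $Dh(x_*)\ne0$, and $F$ has a $C^2$ extension to a neighborhood of $x_*$ on which $s\ge0$.
- Put $J=DF(x_*)$ and $Q=\nabla^2s(x_*)$. Let $\mathcal N$ be the largest $J$-invariant subspace of $\ker Q\cap\ker Dh(x_*)$. There is a locally invariant $C^2$ manifold $Z\subset\partial\mathcal C$ through $x_*$ with tangent space $\mathcal N$ at $x_*$.

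The second condition is automatic in two cases. If $\mathcal N=0$, take $Z=\{x_*\}$. If $s\equiv0$ near $x_*$, take $Z=\partial\mathcal C$.

**Definition 3 (Collision Exponent).** The eigenvalues of $J$ on $\mathcal N$ are *hidden*, and those on $\mathbb R^n/\mathcal N$ are *visible*. Counting multiplicities, put

$$\beta(x_*)=\sum_{\mu\ \rm hidden}\big(\log_{1/\alpha}|\mu|-1\big)_+ +\sum_{\mu\ \rm visible}\big(\log_{1/\alpha}|\mu|-\tfrac12\big)_+ . \tag{4}$$

The *weighted modulus* of $\mu$ is $|\mu|$ if $\mu$ is hidden and $|\mu|/\sqrt\alpha$ if it is visible. The deadlock is *nonresonant* if no weighted modulus equals $1$ or $1/\alpha$.

To interpret (4), note that noise seeds each mode at size $\varepsilon$, and the mode grows by $|\mu|^N$ before a collision becomes possible. A visible mode of size $y$ adds slack of order $y^2$, so it must stay below $\sqrt\varepsilon$ for a collision to occur. A hidden mode only has to stay below a constant.

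Call $x_0\in X$ *head-on* for $x_*$ if $h(x_0)>0$ and $|F^k(x_0)-x_*|\le C\omega^k$ for some $\omega<\sqrt\alpha$. Every regular deadlock has head-on states (Appendix A).

**Assumption 3 (Boundary Dynamics).** The deadlocks form a finite nonempty set and are regular. Every orbit $(x_k)_{k\in\mathbb Z}$ of $F$ contained in $X\cap\partial\mathcal C$ is constant.

### A. Main Result: A Power Law for the Exit Probability

Let $M(K,x_0)\le K$ be the expected number of times $k<\min\{K,\tau\}$ at which $x_k\in U$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\varepsilon$ be sufficiently small.

(i) If $x_0$ is head-on for a regular nonresonant deadlock $x_*$, then $P_u(2N,x_0)\ge c\,\varepsilon^{\beta(x_*)}$.

(ii) If $x_0$ is head-on for a regular deadlock whose weighted moduli are all below $1/\alpha$, then $P_u(2N,x_0)\ge1-C\varepsilon^c$.

(iii) Suppose Assumption 3 holds and all deadlocks are nonresonant. Put $\beta=\min\beta(x_*)$ and fix $h_0>0$. For all $K\le\infty$ and all $x_0\in X$ with $h(x_0)\ge h_0$,

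$$P_u(K,x_0)\le C\varepsilon^\beta M(K,x_0).$$

Without nonresonance, (i) holds with exponent $\beta(x_*)+\iota$ and (iii) with exponent $\beta-\iota$, for every fixed $\iota>0$.

In particular, under Assumptions 1–3, for sufficiently small fixed $h_0$ and $2N\le K\le\varepsilon^{-o(1)}$,

$$\sup_{x_0\in X,\ h(x_0)\ge h_0}P_u(K,x_0)=\varepsilon^{\beta+o(1)}. \tag{5}$$

The proof uses two lemmas, proved in Appendices A and B. Near a regular deadlock, choose $C^2$ coordinates $(a,y)$ centered at $x_*$ in which $Z=\{y=0\}$.

**Lemma 1.** Near $x_*$ we have $s(x)\le C|y|^2$. If also $x\in\mathcal C$, then $h(F^n(x))\ge c|y|^2$.

**Lemma 2.** Let $L$ be a matrix with no eigenvalue of modulus $b>0$. Let $E$ and $E'$ be its spectral subspaces for moduli above and below $b$, with projections $\pi$ and $\pi'$. There are $\gamma_0,C$ such that the following hold for all $\gamma\le\gamma_0$ and $k_0<k_1$.

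(a) If $|\Delta_{k+1}-L\Delta_k|\le\gamma|\Delta_k|+e_k$ for $k_0\le k<k_1$, then

$$\sum_{k=k_0}^{k_1}\frac{|\Delta_k|}{b^k}\le C\Big(\frac{|\pi'\Delta_{k_0}|}{b^{k_0}}+\frac{|\pi\Delta_{k_1}|}{b^{k_1}}+\sum_{k=k_0}^{k_1-1}\frac{e_k}{b^k}\Big).$$

(b) Let $G_k$ be $C^1$ maps of $\mathbb R^n$ with $\|DG_k-L\|\le\gamma$. Fix $w^0$, and for $u\in E$ set $w_{k_0}=w^0+u$ and $w_{k+1}=G_k(w_k)$. Then $\Psi(u)=\pi w_{k_1}$ is a diffeomorphism of $E$, and

$$\Big|\log\frac{|\det D\Psi(u)|}{|\det L|_E|^{\,k_1-k_0}}\Big|\le C\sum_{k=k_0}^{k_1-1}\|DG_k(w_k)-L\|.$$

The proof of Theorem 2 has six steps. We rescale the visible coordinates **(Step 1)** and estimate volume growth **(Step 2)**. We then trace every exit back to a deadlock **(Step 3)**, which gives the upper bound **(Step 4)**. Finally, we give a sufficient condition for an exit **(Step 5)** and estimate its probability **(Step 6)**.

*Proof.* **(Step 1)** Fix a regular deadlock and write $F=(F_a,F_y)$ in the coordinates above. Invariance of $Z$ gives $F_y(a,0)=0$. At time $k$, use the variable

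$$w=(a,\alpha^{-k/2}y).$$

Let $f_k$ be the $k$th step of (1) in these variables, and let $f_k^0$ be the same map with $d_k=0$. Put

$$L=\operatorname{diag}\big(\partial_aF_a(0),\ \alpha^{-1/2}\partial_yF_y(0)\big).$$

The moduli of the eigenvalues of $L$ are the weighted moduli.

The off-diagonal blocks of $Df_k^0$ are $\alpha^{k/2}\partial_yF_a=O(\alpha^{k/2})$ and $\alpha^{-(k+1)/2}\partial_aF_y=O(|w|)$. The second estimate uses $\partial_aF_y(a,0)=0$. Hence $f_k^0(0)=0$, and for small $w$ and $k\le3N/2$,

$$|f_k-f_k^0|\le C\varepsilon\alpha^{-k/2}|d_k|,\qquad \|Df_k(w)-L\|\le C\big(|w|+\alpha^{k/2}+\varepsilon\alpha^{-k/2}\big). \tag{6}$$

In this range $\varepsilon\alpha^{-k/2}\le C\varepsilon^{1/4}$.

Let $\phi$ be a smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Define

$$G_k(w)=Lw+\phi(w/\eta)\,(f_k(w)-Lw),$$

and define $G_k^0$ from $f_k^0$ in the same way. Given $\gamma>0$, take $\eta$ small, $k_0$ large and then $\varepsilon$ small. By (6), both $DG_k$ and $DG_k^0$ are everywhere within $\gamma$ of $L$ for $k_0\le k\le3N/2$. The maps $G_k$ agree with the true dynamics on $|w|\le\eta$.

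**(Step 2)** Choose $b\in(\alpha^{-1/2},1/\alpha]$ that is not a weighted modulus, with no weighted modulus in $(b,1/\alpha)$. In the nonresonant case take $b=1/\alpha$, except in the proof of (ii). With $E$ as in Lemma 2 and $m=\dim E$, formula (4) reads

$$|\det L|_E|=\alpha^{-(\beta(x_*)+m)}.$$

Suppose that $k_1=N+O(1)$ and that $|w_k|\le\eta$ for $k_0\le k\le k_1$. In the nonresonant case, Lemma 2(a) with weight $1$ in place of $b$, applied to $w_k$, gives $\sum|w_k|\le C$. By (6), $\sum\|DG_k(w_k)-L\|\le C$. In general this last sum is at most $\gamma k_1$. Along such an orbit, Lemma 2(b) therefore gives

$$\Theta^{-1}\le\varepsilon^{\beta(x_*)+m}\,|\det D\Psi|\le\Theta. \tag{7}$$

Here $\Theta=C$ in the nonresonant case. Otherwise $\Theta=C\varepsilon^{-\iota}$, where $\iota$ is as small as we wish once $\gamma$ is small.

**(Step 3)** Assume the hypotheses of (iii), and suppose $\tau<\infty$. Iterating (3) backward from $h(x_\tau)<0$ gives

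$$h(x_{\tau-j})\le\frac{L_h\varepsilon}{1-\alpha}\,\alpha^{-j},\qquad 0\le j\le\tau.$$

Fix a large integer $T>n$ and put $N'=N-T$. Since $h(x_0)\ge h_0$, we have $\tau\ge N'$ if $T$ is large enough. Write $x'_k=x_{\tau-N'+k}$. Then

$$0\le h(x'_k)\le C\alpha^{T+k},\qquad 0\le k<N', \tag{8}$$

with $C$ independent of $T$.

We claim that, for $T$ large and $\varepsilon$ small, every $x'_k$ with $T\le k\le N'-T$ lies within any prescribed distance of a deadlock. Otherwise take counterexamples with $T\to\infty$ and $\varepsilon\to0$, and recenter each at the offending index. By (8) and compactness of $U$, a subsequence converges to a two-sided orbit of $F$ in $X\cap\partial\mathcal C$. Its value at time zero is not a deadlock, which contradicts Assumption 3.

The deadlocks are isolated fixed points, so the nearby deadlock is the same for all these $k$. Lemma 1 and (8) give

$$c|y'_k|^2\le h(F^n(x'_k))\le h(x'_{k+n})+C\varepsilon\le C\alpha^{T+k}.$$

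For $T$ large, the rescaled shifted trajectory therefore satisfies

$$|w_k|\le\eta\qquad\text{for } k_0:=T\le k\le k_1:=N-2T. \tag{9}$$

**(Step 4)** Fix $t\ge0$ and a deadlock. The event $\tau=t+N'$ requires that the system is in $U$ at time $t+T-1<\tau$, and that (9) holds for some deadlock with the time origin placed at $t$.

Condition on the past up to time $t+T-1$. Within the chart, $w_{k_0}$ has density at most $C\varepsilon^{-n}$, supported in a set of diameter $C\varepsilon$. Condition also on the later disturbances, which determine the maps $G_k$ and are independent of $w_{k_0}$.

On each affine slice parallel to $E$, the injective map $\Psi$ sends the points satisfying (9) into a bounded set. By (7), these points have $m$-dimensional volume at most $C\Theta\varepsilon^{\beta(x_*)+m}$. By Fubini's theorem, (9) has conditional probability at most

$$C\varepsilon^{-n}\cdot\varepsilon^{n-m}\cdot\Theta\varepsilon^{\beta(x_*)+m}=C\Theta\varepsilon^{\beta(x_*)}.$$

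Summing over the deadlocks and over $t\le K-N'$ proves (iii).

**(Step 5)** Let $x_0$ be head-on, and let $\bar w_k$ be its undisturbed orbit in the rescaled variables. Since $\omega<\sqrt\alpha$, this orbit tends to zero geometrically.

Choose $c_0>0$ so that $\mathcal D=\{d:Dh(x_*)d\le-2c_0\}$ has positive probability. Shrink $\eta$ so that $Dh$ stays within $c_0$ of $Dh(x_*)$ on the region in use. Enlarge $k_0$ so that $|\bar w_k|\le\eta/2$ for $k\ge k_0$.

From time $k_0$, let $w_k$ evolve under $G_k$, and put $\Delta_k=w_k-\bar w_k$. Then

$$|\Delta_{k+1}-L\Delta_k|\le\gamma|\Delta_k|+C\varepsilon\alpha^{-k/2}|d_k|. \tag{10}$$

Suppose that, for some $k_1\le3N/2$,

$$|\Delta_k|\le\tfrac\eta2\,b^{k-k_1}\qquad(k_0\le k\le k_1). \tag{11}$$

Then $w_k$ is the true trajectory, continued after any exit by the extension of $F$. Lemma 1 gives $\sum\alpha^{-k}s(x_k)\le C\sum|w_k|^2\le C$. Moreover,

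$$h(x_{k+1})\le\alpha h(x_k)+s(x_k)+L_h\varepsilon,$$

and the last term can be replaced by $-c_0\varepsilon$ when $d_k\in\mathcal D$. If $d_j,\dots,d_{j+T-1}\in\mathcal D$ with $N\le j\le k_1-T$, iteration yields

$$h(x_{j+T})\le C\alpha^{j+T}+C\alpha^T\varepsilon-c_0\varepsilon\le(C\alpha^T-c_0)\varepsilon.$$

The constant does not depend on $T$. Fix $T$ so that the right side is negative. Then (11) and one such block of $T$ disturbances imply $\tau\le k_1$.

**(Step 6)** For (ii), choose $b<1/\alpha$, with $E=0$. Lipschitz continuity gives $|\Delta_{k_0}|\le C\varepsilon$. Since $b\sqrt\alpha>1$, Lemma 2(a) and (10) give $|\Delta_k|\le C\varepsilon b^k$ for every noise sequence.

Take $\nu\in(0,1/2)$ with $\alpha b^{1+\nu}<1$, and set $k_1=\lfloor(1+\nu)N\rfloor$. Then $\varepsilon b^{k_1}\to0$, so (11) always holds. There are at least $cN$ disjoint blocks of length $T$ between $N$ and $k_1$. Each forces an exit with a fixed positive probability, independently of the others. This proves (ii).

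For (i), set $k_1=N+T$. Restrict $d_0,\dots,d_{k_0-2}$ to a sufficiently small fixed ball and use the density of $d_{k_0-1}$. This shows that $\Delta_{k_0}$ has density at least $c\varepsilon^{-n}$ on a ball of radius $c\varepsilon$ about zero.

For a small constant $\kappa$, restrict the later disturbances by

$$\sum_{k=k_0}^{k_1-1}(b\sqrt\alpha)^{-k}|d_k|\le\kappa,\qquad d_N,\dots,d_{k_1-1}\in\mathcal D.$$

This event has probability bounded below uniformly in $\varepsilon$, because the sum can be controlled by restricting a fixed number of its first terms.

Fix such disturbances and fix $u'\in E'$ with $|u'|\le\kappa\varepsilon$. Consider those $u\in E$ for which $\Delta_{k_0}=u+u'$ leads to

$$|\pi\Delta_{k_1}|\le\kappa\varepsilon b^{k_1}.$$

For these $u$, Lemma 2(a) gives $|\Delta_k|\le C\kappa\varepsilon b^k$. Note that $\varepsilon b^{k_1}\le\alpha^{-T-1}$. For small $\kappa$, it follows that (11) holds and that $\Delta_{k_0}$ lies in the ball where its density is bounded below. By Step 5, an exit occurs.

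Since $\Psi$ is onto, (7) shows that these $u$ have volume at least $c(\varepsilon b^N)^m\Theta^{-1}\varepsilon^{\beta(x_*)+m}$. Integrating over $u'$ and the later disturbances gives

$$P_u(2N,x_0)\ge c\,\Theta^{-1}(\alpha b)^{Nm}\varepsilon^{\beta(x_*)}.$$

In the nonresonant case $\alpha b=1$, which proves (i). In the resonant case, take $b$ close to $1/\alpha$ and then $\gamma$ small. ∎

The proof of (i) is uniform over starts within $c\varepsilon$ of $x_0$. A random start with density bounded below near $x_0$ therefore has risk at least $c\varepsilon^{\beta(x_*)+n}$ in the nonresonant case. Randomizing the start in this way does not restore an exponentially small risk.

### B. Extending to Gaussian Disturbances

**Corollary 1.** Under Assumptions 2 and 3, statement (5) also holds for i.i.d. Gaussian $d_k$ with nonsingular covariance.

*Proof.* In Steps 1–4, the noise law enters only through the bound $|d_k|\le1$ and one factor equal to the supremum of the density. Take $R=C\sqrt N$ with $C$ large. Outside an event of probability at most $\varepsilon^\beta$, we have $|d_k|\le R$ for all $k<K$. Conditioned on this, the system has noise level $\varepsilon R$ and density at most $CR^n$. Part (iii) gives the upper bound.

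For the lower bound, condition on $|d_k|\le R$ for $k<2N$, now with $R$ a large constant. This event has probability at least $\varepsilon^\iota$, where $\iota\to0$ as $R\to\infty$. Apply part (i). ∎

## IV. Case Study: Bipedal Obstacle Avoidance

### A. The Filtered Walker

We use the Hybrid Linear Inverted Pendulum (HLIP) model [13], as in [1]. Let $p\in\mathbb R^2$ be the center of mass and let $p_{\rm rel}$ be its position relative to the stance foot. A step has three parts: a double-support phase of duration $T_D$ at constant velocity, a foot placement $u$, and a single-support phase of duration $T_S$ with $\ddot p_{\rm rel}=\omega_0^2p_{\rm rel}$. Solving this equation gives

$$p^+=p+t_0\dot p^++(t_0+T_D)\dot p,\qquad t_0=\frac{\tanh(\omega_0T_S/2)}{\omega_0}.$$

The next velocity $\dot p^+$ is an affine function of $u$ with a nonzero scalar slope. Minimizing the change in $u$ is thus the same as minimizing the change in $\dot p^+$.

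The text of [1] does not fix the velocity-tracking law. We take the deadbeat law $\dot p^+=v_de_1$ with $v_d>0$, and set

$$q=t_0(\dot p-v_de_1),\qquad v=(2t_0+T_D)v_d,\qquad \zeta=1+T_D/t_0.$$

Here $v$ is the nominal step length. Let $h=|p|-r$ and $\hat p=p/|p|$. The halfspace filter of [1] imposes $\hat p^\top p^+-r\ge\alpha h$ on the undisturbed step. The closed loop in $x=(p,q)$ is

$$\begin{aligned}
p_{k+1}&=p_k+ve_1+\zeta q_k+\lambda_k\hat p_k+\varepsilon d_k^p,\\
q_{k+1}&=\lambda_k\hat p_k+\varepsilon d_k^q,\\
\lambda_k&=\big(-(1-\alpha)h(x_k)-\hat p_k^\top(ve_1+\zeta q_k)\big)_+ .
\end{aligned}\tag{12}$$

The uniform four-dimensional disturbance of [1] satisfies Assumption 1 after rescaling. We allow any $\zeta\ge0$ in (12). The case $\zeta=0$ is a single integrator, with $q$ a dummy variable.

Assume $\zeta v<r$. Choose $\varepsilon_0\in(0,r)$ so that $\bar\lambda=v+\zeta\varepsilon_0$ satisfies $\zeta\bar\lambda<r$, and put

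$$X=\{h\ge0,\ |q|\le\bar\lambda+\varepsilon_0,\ \hat p^\top q\ge-\varepsilon_0\}.$$

This set contains every safe state in the steady gait $q=0$.

### B. Infinite-Horizon Collision Risk

Let $\mu>1$ and $\mu_-=-\zeta g/\mu$ be the roots of

$$z^2-(1+g)z-\zeta g=0,\qquad g=\frac{v}{(1+\zeta)r}.$$

Define

$$\beta=\big(\log_{1/\alpha}\mu-\tfrac12\big)_++\big(\log_{1/\alpha}\zeta-1\big)_+,\qquad \alpha_c=\frac1{\max\{\mu^2,\zeta\}}.$$

**Theorem 3.** Consider (12) under Assumption 1, with $v>0$, $\zeta\ge0$, $\zeta\ne1$ and $\zeta v<r$. Fix any $h_0>0$, and let $\mathcal R_\varepsilon$ be the supremum of $P_u(\infty,x_0)$ over $x_0\in X$ with $h(x_0)\ge h_0$. As $\varepsilon\to0$:

(i) If $\alpha<\alpha_c$, then $\mathcal R_\varepsilon\ge1-C\varepsilon^c$.

(ii) If $\alpha>\alpha_c$, then $\beta>0$ and $\mathcal R_\varepsilon=\varepsilon^{\beta+o(1)}$.

(iii) If $\alpha\notin\{\mu^{-2},\zeta^{-1},\mu_-^2\}$, then $c\,\varepsilon^\beta\le\mathcal R_\varepsilon\le C\varepsilon^\beta\log(1/\varepsilon)$.

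All lower bounds hold from a start in the steady gait that does not depend on $\varepsilon$.

The infinite horizon requires the following lemma, proved in Appendix C.

**Lemma 3.** Under these hypotheses, $M(\infty,x_0)\le CN$ uniformly over $x_0\in X$, for small $\varepsilon$.

*Proof of Theorem 3.* We verify the hypotheses of Theorem 2.

*Operating region.* Condition (2) follows from $|p^+|\ge\hat p^\top p^+$. On $X$ we have $\lambda\le(\bar\lambda-(1-\alpha)h)_+$. After a disturbance of size at most $\varepsilon_0<r$, the new normal has a positive inner product with $\hat p$. So the new $q$ satisfies both constraints defining $X$, and Assumption 2 holds.

*Boundary orbits.* If $|p|=|p^+|=r$, then $\hat p^\top p^+\ge r$ forces $p^+=p$. On a two-sided boundary orbit, $p$ is therefore constant and

$$ve_1+(\lambda_k+\zeta\lambda_{k-1})\hat p=0.$$

Hence $\hat p=-e_1$ and $\lambda_k+\zeta\lambda_{k-1}=v$. Since $\zeta\ne1$, the only bounded two-sided solution is $\lambda_*=v/(1+\zeta)$. Thus the only boundary orbit is the deadlock $p_*=-re_1$, $q_*=-\lambda_*e_1$.

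*Spectrum.* The filter is strictly active at the deadlock, so $F$ is smooth there. With $\varphi=-q_1-\lambda_*$, the linearization is

$$\begin{aligned}
h^+&=\alpha h, & \varphi^+&=-\zeta\varphi-(1-\alpha)h,\\
p_2^+&=(1+g)p_2+\zeta q_2, & q_2^+&=gp_2 .
\end{aligned}\tag{13}$$

Its eigenvalues are $\alpha,-\zeta,\mu,\mu_-$, and $|\mu_-|<1$.

Let $\ell$ be the component of $p^+-p$ orthogonal to $\hat p$. Near the deadlock,

$$s=\sqrt{(r+\alpha h)^2+\ell^2}-(r+\alpha h),$$

and the linear part of $\ell$ is $gp_2+\zeta q_2=p_2^+-p_2$. So $\ker Q$ is the kernel of this linear form.

For $\zeta>0$, each eigenvector of the $(p_2,q_2)$ block has $p_2\ne0$ and an eigenvalue different from one. The form does not vanish on it. Thus $\mathcal N$ is the $\varphi$-axis, and $Z=\{p=p_*,\ q_2=0\}$ is locally invariant. The only hidden eigenvalue is $-\zeta$. For $\zeta=0$, take $Z=\{p=p_*\}$, where both hidden eigenvalues are zero.

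In both cases Assumption 3 holds and (4) gives the stated $\beta$. Resonance can occur only at the three values listed in (iii). All weighted moduli are below $1/\alpha$ exactly when $\alpha<\alpha_c$.

*Head-on starts.* On the negative $e_1$-axis with $q_2=0$, the first line of (13) is exact while the filter is active. Put

$$h^*=\frac{\lambda_*(\zeta+\alpha)}{1-\alpha}.$$

On the segment $\varphi=-\lambda_*h/h^*$, $0\le h\le h^*$, we have $\lambda=\lambda_*(1-\alpha h/h^*)>0$. The segment is therefore invariant and contracts at rate $\alpha$. Its endpoint $h=h^*$ has $q=0$.

Since $(1-\alpha)h^*\ge\alpha v$, the filter is inactive at $q=0$, $h=h^*+jv$ for every integer $j\ge1$. These states reach the endpoint in $j$ steps, so they are head-on. Choose $j$ with $h^*+jv\ge h_0$, and apply Theorem 2 and Lemma 3. ∎

For example, $\zeta=1.2$ and $v/r=0.33$ give $\mu\approx1.29$ and $\alpha_c\approx0.60$. At $\alpha=0.9$ the exponent is $\beta\approx2.64$. Since $\mu$ increases with $v/r$, walking faster toward the obstacle can only increase the exponent within the stated range.

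### C. Bound Tightness Comparison

For the single integrator, compare the halfspace filter with the *exact* filter, which minimizes $|u-ve_1|$ subject to $h(p+u)\ge\alpha h(p)$. For centered noise, both satisfy Theorem 1 with the same $\alpha,\delta,\sigma$.

**Corollary 2.** Let Assumption 1 hold, let $0<v/r<(\sqrt5-1)/2$, and choose $\alpha$ in the nonempty interval

$$(1+v/r)^{-2}<\alpha<1-v/r.$$

Start at any point of the negative $e_1$-axis with $h>0$. As $\varepsilon\to0$, the probability of ever colliding tends to zero under the halfspace filter and to one under the exact filter.

*Proof.* The interval is nonempty because $(1+t)^2(1-t)-1=t(1-t-t^2)$. For the halfspace filter, apply Theorem 3 with $\zeta=0$ and $\mu=1+v/r$.

The exact filter is

$$F(p)=\max\Big\{1,\frac{r+\alpha h(p)}{|p+ve_1|}\Big\}(p+ve_1).$$

Take $X=\mathcal C$. Near $-re_1$ the slack vanishes identically, so this point is a regular deadlock. Its hidden eigenvalue is $r/(r-v)<1/\alpha$ and its visible eigenvalue is $\alpha$. On the negative axis, $h^+=\max\{h-v,\alpha h\}$, so the start is head-on. Theorem 2(ii) applies. ∎

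Consequently, no bound that depends only on $\alpha,\delta,\sigma,h(x_0)$ and the horizon can prove that this risk vanishes. The halfspace approximation provides safety that these quantities do not record, because it makes sideways motion visible in the slack.

## V. Conclusion

For filters with regular deadlocks and no other two-sided boundary orbits, the deadlock spectra determine the small-noise collision exponent. For the walker they also give a sharp threshold for choosing $\alpha$.

The results are asymptotic, and the constants are not explicit. The infinite-horizon upper and lower bounds differ by a logarithmic factor. Theorem 3 excludes zero double-support time, $\zeta=1$, where the boundary carries a continuum of period-two orbits. That case, and disturbances without a density, are left open.

## Appendix

### A. Proof of Lemma 1 and Existence of Head-On States

The function $s$ is nonnegative and vanishes on $Z$, so its gradient vanishes there too. Taylor's theorem gives $s\le C|y|^2$. Also $Ds(x_*)=0$, which means $Dh(x_*)J=\alpha Dh(x_*)$.

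The function $\Sigma=h^2+\sum_{j<n}s\circ F^j$ is $C^2$, nonnegative, and zero on $Z$. Its Hessian at $x_*$ is

$$2Dh^\top Dh+\sum_{j<n}(J^j)^\top QJ^j.$$

By the Cayley–Hamilton theorem, this matrix has kernel $\mathcal N$. Hence $\partial_y^2\Sigma$ is positive definite near $x_*$, and $\Sigma\ge c|y|^2$. For $0\le h\le1$,

$$h\circ F^n=\alpha^nh+\sum_{j<n}\alpha^{n-1-j}s\circ F^j\ge\alpha^n\Sigma.$$

This proves the lemma. ∎

Now choose $\omega\in(\alpha,\sqrt\alpha)$ that is not the modulus of an eigenvalue of $J$. The strong stable manifold theorem [14, §5] gives a local $C^1$ manifold of points whose orbits converge to $x_*$ at rate $O(\omega^k)$. It is tangent to the spectral subspace for moduli below $\omega$. Since $Dh(x_*)$ is a left eigenvector for $\alpha$, it does not vanish on that subspace. The manifold therefore contains points with $h>0$ arbitrarily near $x_*$. These lie in $X$ by Assumption 2.

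### B. Proof of Lemma 2

Choose norms with $\|L|_{E'}\|\le\vartheta b$ and $\|(L|_E)^{-1}\|\le\vartheta/b$ for some $\vartheta<1$.

(a) With $r_j=\Delta_{j+1}-L\Delta_j$,

$$\begin{aligned}
\pi'\Delta_k&=L^{k-k_0}\pi'\Delta_{k_0}+\sum_{k_0\le j<k}L^{k-1-j}\pi'r_j,\\
\pi\Delta_k&=(L|_E)^{k-k_1}\pi\Delta_{k_1}-\sum_{k\le j<k_1}(L|_E)^{k-1-j}\pi r_j.
\end{aligned}$$

Multiply by $b^{-k}$ and sum the resulting geometric series over $k$. This gives the claim with an extra term $C\gamma\sum b^{-k}|\Delta_k|$ on the right, which is absorbed for small $\gamma$.

(b) For small $\gamma$, every matrix within $\gamma$ of $L$ preserves the cone $|\pi'w|\le|\pi w|$. On this cone it multiplies $|\pi w|$ by at least $b$. Apply this to $DG_k$ and to its averages along segments. We find that $D\Psi$ is invertible and that

$$|\Psi(u)-\Psi(\tilde u)|\ge b^{k_1-k_0}|u-\tilde u|.$$

So $\Psi$ is injective with open and closed image, and is a diffeomorphism.

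At time $k$, the image of $E$ under the derivative is the graph of a linear map $\Gamma_k:E\to E'$ with $\|\Gamma_k\|\le1$. Thus $D\Psi$ is the product of the maps

$$L|_E+\pi\,(DG_k(w_k)-L)(I+\Gamma_k).$$

The function $\log|\det|$ is Lipschitz near $L|_E$, which gives the estimate. ∎

### C. Proof of Lemma 3

Start in $U$. We show that, with probability at least $c$, all visits to $U$ before $\tau$ occur in the first $CN$ steps. The strong Markov property at the next visit after that time then gives $M(\infty,x_0)\le CN$ for every $x_0\in X$.

*Forward progress.* Put $g_k=\lambda_k/|p_k|\le\bar g:=\bar\lambda/r$, so that $\zeta\bar g<1$. Choose $R\ge r+1$ such that $\lambda=0$ on $X$ when $|p|>R$. Let $\xi_k=e_1^\top(p_k+\zeta q_k)$. For small $\varepsilon$, (12) gives

$$\xi_{k+1}\ge\xi_k+v/2-(1+\zeta)Rg_k.$$

Put $R_1=R+\zeta(\bar\lambda+\varepsilon_0)$. If $|\xi_k|>R_1$, then $x_k\notin U$ and $g_k=0$. Hence $\xi_k\ge-C$ at all times, and the system never returns to $U$ once $\xi_k>R_1$.

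Let $\theta$ be the first time at which $\xi_k>R_1$ or an exit occurs. For $j\le k<\theta$, summation gives $\sum_{i=j}^{k-1}g_i\ge c(k-j)-C$, and so

$$\Pi_{j,k}:=\prod_{i=j}^{k-1}(1+g_i)\ge ce^{c(k-j)}. \tag{14}$$

In particular, the filter is active at least once in every $C$ steps before $\theta$. Since steps are bounded, $|p_k|\le C$ for $k<\theta$. All statements below concern times before $\theta$.

*Commitment to one side.* Let $y_k,z_k,e_k,e'_k$ be the second components of $p_k,q_k,d_k^p,d_k^q$. Then

$$y_{k+1}=(1+g_k)y_k+\zeta z_k+\varepsilon e_k,\qquad z_{k+1}=g_ky_k+\varepsilon e'_k.$$

Call the state *committed* at time $j$ if $y_j\ge A\varepsilon$ and $z_j\ge-\varepsilon$, or if the same holds for $(-y_j,-z_j)$. Here $A$ is a large constant. In the first case, induction and (14) give

$$y_k\ge\varepsilon\,\Pi_{j,k}\Big(A-(1+\zeta)\sum_{i=j+1}^k\Pi_{j,i}^{-1}\Big)\ge\varepsilon\,\Pi_{j,k}.$$

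The induction uses that $y_k\ge0$ implies $z_{k+1}\ge-\varepsilon$. The second case is symmetric. Since $y_k$ is bounded, commitment at time $j$ implies $\theta\le j+CN$.

*Reaching the noise scale.* Suppose the state is not committed at time $k+1$, where $k\ge1$, and say $y_k\ge0$. Then $z_{k+1}\ge-\varepsilon$, so $y_{k+1}<A\varepsilon$. It follows that

$$|y_k|\le\zeta\bar g\,|y_{k-1}|+(A+1+\zeta)\varepsilon.$$

The same bound holds if $y_k<0$. By a time $k_2\le CN$, therefore, either $\theta$ has occurred, or the state has committed, or $|y_{k_2}|,|z_{k_2}|\le C\varepsilon$.

*A bounded number of pushes.* In the last case, let $\sigma_k$ be the sign of $y_k$, taken positive at zero. For a small fixed $\rho>0$, Assumption 1 gives conditional probability at least $c$ to the event

$$\sigma_ke_k\ge\rho,\qquad 0\le\sigma_ke'_k\le\frac{\rho}{2(1+\zeta)}.$$

Suppose this event occurs at each step from $k_2$ on. Then $\sigma_kz_{k+1}\ge0$. Once $\sigma_{k+1}=\sigma_k$, the sign stays fixed and $|y|$ grows by at least $\rho\varepsilon$ per step. Commitment follows within $C$ steps.

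If instead $\sigma_{k+1}\ne\sigma_k$ with $k>k_2$, then

$$|y_k|\le\zeta|z_k|-\rho\varepsilon\le|y_{k-1}|-\rho\varepsilon/2.$$

This can happen at most $C$ times in a row. A bounded number of these events thus forces commitment, and $\mathbb P\{\theta\le CN\}\ge c$. ∎
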